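# The Penalty Path in NPASA Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the path traced by the solution of the penalized Newton subproblem in the Nonlinear Polyhedral Active Set Algorithm (NPASA) as the penalty grows. Let $R$ be the length of the limiting Newton step. For problems with $n\ge 8$ nonnegative variables and arbitrary real data, we prove that the worst-case length of the path lies between $2^{n/16-3}R$ and $\sqrt{n}\,2^{(n-1)/2}R$. The lower bound holds with a square nonsingular Jacobian and a strictly positive solution, although the data are extremely ill scaled. Gradient projection arcs on polytopes can also be exponentially long. We then bound the distance traveled when the penalty is multiplied $N$ times by a fixed factor, with different constants for feasible and for general linearizations. For fixed $\varepsilon>0$ and large $N$, both bounds are attained within a factor $1-\varepsilon$ using $O(\log N)$ variables, and this order of dimension is optimal.

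## 1. Introduction

Solutions of convex programs can depend on a parameter in complicated ways. Murty [11] showed in 1980 that a parametric linear program can have exponentially many breakpoints. Similar examples were later found for support vector machines [7] and the Lasso [10], and the central path of a linear program can have exponential total curvature [1]. The Euclidean length of a path is a separate matter, since many pieces or turns need not make a path long. For quadratic (Tikhonov) regularization, Torralba [12] constructed a convex function on the plane whose path has infinite length. Bolte and Pauwels [4, Section 5.4] gave a smooth strictly convex example, and noted that the length is finite for definable data. These planar constructions use a new level set for each oscillation, so they do not show how long the path can be when the number of constraints is limited.

In this paper, we consider this question for the constraint step of NPASA, an algorithm of Diffenderfer and Hager [5]. At an iterate $\bar w$, the constraint $h(w)=0$ is linearized as $M(w-\bar w)=c$. Because the linearization may have no nonnegative solution, the constraint step computes
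$$
w_p=\arg\min_{w\in\mathbb R^n,\ w\ge0}\ \tfrac12\|w-\bar w\|^2+\tfrac p2\|c-M(w-\bar w)\|^2 \tag{1.1}
$$
for a penalty $p>0$. We call $p\mapsto w_p$ the *penalty path*. Among the nonnegative minimizers of $\|c-M(w-\bar w)\|$, let $w_\infty$ be the one nearest to $\bar w$, and put $R=\|w_\infty-\bar w\|$.

Theorem 5.1 of [5] states that $\|w_p-w_\infty\|=O(1/p)$ for large $p$. Its proof treats each active set separately and then takes the worst of $2^n$ constants. Without the constraint $w\ge0$ there is only one active set, and the entire path has length at most $\sqrt n\,R$ whatever the data. It is natural to ask whether the theorem can be strengthened to a comparable statement about the entire constrained path. Our results are as follows.

1. The path always has length at most $\sqrt n\,2^{(n-1)/2}R$. For every $n\ge8$ its length can be at least $2^{n/16-3}R$, even when $M$ is square and nonsingular and $w_\infty>0$.
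2. The gradient projection arc used in phase one of NPASA [5, Section 4] behaves similarly. On polytopes of unit diameter given by $m\ge8$ inequalities, its worst-case length lies between $2^{m/16-3}$ and $2^{m/2}$.
3. Along the schedule $p=1,\phi,\dots,\phi^N$ with $\phi>1$, the solution travels at most $R\sqrt{\theta N}$. Here $\theta=(\phi-1)/(\phi+1)$ in general, and $\theta=(\sqrt\phi-1)/(\sqrt\phi+1)$ for feasible linearizations. For fixed $\phi$ and $\varepsilon$ and large $N$, both bounds are attained within a factor $1-\varepsilon$ with $n=O(\log N)$.

These results limit what can be proved about (1.1) and about continuation in $p$. They do not contradict the convergence theorems of [5], where a single penalty is used for each linearization. Our long paths extend over a doubly exponential range of penalties, and Section 2 shows that this is unavoidable.

The zigzag shape of our paths follows the idea of [4, 12]. The new ingredient is a description of exponentially many oscillations, each at its own scale of $p$, with few variables. Logarithmic descriptions of regular polygons are obtained by reflection [3, 6, 9], while generic $N$-gons require $\Omega(\sqrt N)$ inequalities [6]. In place of reflections, we use a separation of scales that lets two copies of a polytope share one description.

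Section 2 contains the upper bounds. Section 3 reduces the lower bounds to the construction of certain polytopes in $\mathbb R^3$, which are built in Sections 4 and 5. The main results, Theorems 6.1 and 6.2, are proved in Section 6. Appendix A collects standard facts about polytopes.

### 1.1. Notation

All norms are Euclidean. We write
$$
d_p=w_p-\bar w,\qquad y_p=c-Md_p,\qquad V(p)=\|d_p\|^2+p\|y_p\|^2,\qquad \theta(q)=\frac{q-1}{q+1}.
$$
An instance of (1.1) is *feasible* if $y_\infty=0$. The *length* $\Lambda$ of the path is the supremum of $\sum_j\|w_{p_{j+1}}-w_{p_j}\|$ over finite increasing sequences in $(0,\infty)$.

For a polytope $\Omega$, a point $x\in\Omega$ and a vector $g$, let $\pi_\alpha$ be the projection of $x-\alpha g$ onto $\Omega$. The curve $\alpha\mapsto\pi_\alpha$, $\alpha>0$, is the *projection arc*. It is denoted by $y(x,\alpha)$ in [5].

A polytope has *size at most $k$* if it is an affine image of a nonempty bounded set $\{u\in\mathbb R^k:Bu=b,\ u\ge0\}$. The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank one matrices that sum to it.

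## 2. Length Estimates for the Penalty Path

Comparing $w_p$ with $w_\infty$ in (1.1) gives $V(p)\le R^2+p\|y_\infty\|^2$. Since $\|y_p\|\ge\|y_\infty\|$, it follows that
$$
\|d_p\|\le R\ \text{ for all instances},\qquad V(p)\le R^2\ \text{ for feasible instances}. \tag{2.1}
$$
We first compare two points of the path. The first inequality below is a standard consequence of monotonicity.

**Lemma 2.1.** *If $0<p<p'$, then*
$$
\|w_{p'}-w_p\|^2\le\theta(p'/p)\,\big(\|d_{p'}\|^2-\|d_p\|^2\big), \tag{2.2}
$$
$$
\|w_{p'}-w_p\|^2\le\theta\big(\sqrt{p'/p}\,\big)\,\big(V(p')-V(p)\big). \tag{2.3}
$$

*Proof.* Put $D=\|w_{p'}-w_p\|^2$ and $\Delta=\|d_{p'}\|^2-\|d_p\|^2$. Optimality of $w_p$ gives $\langle d_p,d_{p'}-d_p\rangle+p\langle y_p,y_{p'}-y_p\rangle\ge0$. This inequality and its counterpart for $w_{p'}$ can be written as
$$
\Delta-D\ge2p\langle y_p,y_p-y_{p'}\rangle,\qquad -\Delta-D\ge2p'\langle y_{p'},y_{p'}-y_p\rangle .
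$$
Adding them with weights $p'$ and $p$ yields $(p'-p)\Delta-(p'+p)D\ge0$, which is (2.2).

Now let $q=\sqrt{p'/p}$, $a=\sqrt p\,y_p$ and $b=\sqrt{p'}\,y_{p'}$. Adding with weights $q$ and $1$ yields
$$
\begin{aligned}
(q-1)\Delta-(q+1)D&\ge2q\|a\|^2+2\|b\|^2-2(q+1)\langle a,b\rangle\\
&=(q+1)\|a-b\|^2+(q-1)\big(\|a\|^2-\|b\|^2\big).
\end{aligned}
$$
Dropping the term with $\|a-b\|^2$ gives (2.3). ∎

By (2.1) and (2.2), the path is continuous and $\|d_p\|$ is nondecreasing. Moreover, $\theta(q)=\tanh(\frac12\ln q)\le\frac12\ln q$. The Cauchy–Schwarz inequality therefore bounds the length of the path over $[p,p']$ by $R\sqrt{\frac12\ln(p'/p)}$. Thus an exponentially long portion of the path requires a doubly exponential ratio $p'/p$.

The next result uses the same active set decomposition as [5, Theorem 5.1].

**Theorem 2.2.** *Every penalty path satisfies $\Lambda\le\sqrt n\,2^{(n-1)/2}R$. Every projection arc on a polytope $\Omega$ given by $m$ inequalities has length at most $2^{m/2}\operatorname{diam}\Omega$.*

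*Proof.* For $\mathcal I\subseteq\{1,\dots,n\}$, let $J_{\mathcal I}$ be the set of $p$ for which $w_p$ has support $\mathcal I$. This set is semialgebraic, so it is a finite union of intervals and points. On $J_{\mathcal I}$ the components of $d_p$ outside $\mathcal I$ are constant, and the others solve an unconstrained problem. In a suitable orthonormal basis of right singular vectors of the column submatrix indexed by $\mathcal I$, they are
$$
\xi_k(p)=\frac{\beta_k\,p}{1+p\sigma_k^2},\qquad\beta_k\ge0,\quad1\le k\le|\mathcal I|.
$$
Each $\xi_k$ is nonnegative and nondecreasing on all of $(0,\infty)$, so $\xi_k(p)\ge\int_{J_{\mathcal I}\cap(0,p]}\xi_k'$. Setting $\lambda_{\mathcal I,k}=\int_{J_{\mathcal I}}\xi_k'$, we obtain $\lambda_{\mathcal I,k}^2\le\int_{J_{\mathcal I}}2\xi_k\xi_k'$. Hence
$$
\sum_{\mathcal I,k}\lambda_{\mathcal I,k}^2\le\int_0^\infty\frac{d}{dp}\|d_p\|^2\,dp\le R^2 .
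$$
There are $n2^{n-1}$ pairs $(\mathcal I,k)$, and $\Lambda\le\sum\lambda_{\mathcal I,k}$. The Cauchy–Schwarz inequality proves the first claim.

For the second claim, fix one of the at most $2^m$ active sets. While it is the active set of $\pi_\alpha$, we have $\pi_\alpha=\hat x-\alpha\hat g$. Here $\hat x$ is the projection of $x$ onto the corresponding affine space, and $\hat g$ is the projection of $g$ onto the parallel subspace. Thus $\|\pi_\alpha-x\|^2=\|\hat x-x\|^2+\xi(\alpha)^2$ with $\xi(\alpha)=\alpha\|\hat g\|$. Since $\|\pi_\alpha-x\|\le\operatorname{diam}\Omega$, the same argument applies with one function $\xi$ for each active set. ∎

## 3. Chains: A Reduction to Polytopes in Three Dimensions

In our examples, only two variables contribute appreciably to the length. The other variables describe a polytope that guides these two.

**Definition 3.1.** A *chain of size $k$* consists of

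- a polytope $\Pi\subset\mathbb R^2\times(0,\infty)$ of size at most $k$,
- points $(x_j,f_j)\in\Pi$, $0\le j\le N$, with $x_j\ge0$ and $f_0>\dots>f_N$,
- numbers $0<\alpha_0<\dots<\alpha_N$ and a terminal point $x_*\in\mathbb R^2$ with $x_*\ge0$,

such that, for every $i$,
$$
\langle x_i,x-x_i\rangle+\alpha_i(f-f_i)\ge0\qquad\text{for all }(x,f)\in\Pi\cup\{(x_*,0)\}. \tag{3.1}
$$

Note that both $\alpha_j$ and $\alpha_j/f_j$ increase with $j$.

**Lemma 3.2.** *Suppose that a chain of size $k$ and a number $\eta>0$ are given.*

*(a) There is an instance of (1.1) with $n=k+4$, $\bar w=0$ and $R\le\|x_*\|+\eta$ such that, for every $j$, the first two components of $w_p$ at $p=\alpha_j/f_j$ form a point within distance $\eta$ of $x_j$. Its matrix $M$ is square and nonsingular, and $w_\infty=M^{-1}c>0$.*

*(b) There is a possibly infeasible instance with $n=k+4$, $\bar w=0$ and $R\le\|x_*\|+\eta$ for which the same approximation holds at $p=\alpha_j$.*

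*(c) Let $\bar x$ be the componentwise maximum of the $x_j$. There is a polytope $\Omega$ given by $k+6$ inequalities, with $\operatorname{diam}\Omega\le\|\bar x\|+\eta$, and a projection arc on $\Omega$ such that $\|\pi_{\alpha_{j+1}}-\pi_{\alpha_j}\|\ge\|x_{j+1}-x_j\|-\eta$ for every $j<N$.*

*Proof.* Let $\Pi_*$ be the convex hull of $\Pi$ and $(x_*,0)$. By Theorem A.2,
$$
\Pi_*=\{(Xu,Fu):u\in U\},\qquad U=\{u\in\mathbb R^{k+2}:Bu=b,\ u\ge0\},
$$
where $X$ and $F$ are linear and $U$ is bounded. Choose preimages $u_j,u_*\in U$ of $(x_j,f_j)$ and $(x_*,0)$. By (3.1), the point $(x_j,f_j)$ minimizes both convex functions
$$
\tfrac12\|x\|^2+\frac{\alpha_j}{2f_j}f^2\qquad\text{and}\qquad\tfrac12\|x\|^2+\alpha_jf \tag{3.2}
$$
over $\Pi_*$. By strict convexity in $x$, every minimizer of either function has $x=x_j$.

(a) For $\epsilon>0$, write $w=(x,\epsilon u)\in\mathbb R^{k+4}$ and set $E(x,u)=\|Bu-b\|^2+\|x-Xu\|^2$. Choose $M$ and $c$ so that
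$$
\|c-Mw\|^2=\epsilon^{-2}E(x,u)+(Fu)^2 .
$$
Fix $p=\alpha_j/f_j$. The objective of (1.1) at $(x_j,\epsilon u_j)$ equals the minimum of the first function in (3.2) plus $O(\epsilon^2)$. Hence $E=O(\epsilon^2)$ at the solution, and $(x,u)$ stays bounded as $\epsilon\to0$ by Lemma A.1. Every limit point satisfies $u\in U$ and $x=Xu$, and gives a minimizer of that function. Therefore $x\to x_j$.

The point $w^*=(x_*,\epsilon u_*)\ge0$ has zero residual, and $\|w^*\|\to\|x_*\|$. Fix $\epsilon$ so that all these errors are below $\eta/2$. The objective is then
$$
\tfrac12\|w\|^2+\tfrac p2(w-w^*)^{\mathsf T}M^{\mathsf T}M(w-w^*).
$$
For $t>0$, replace $M$ by $M_t=(M^{\mathsf T}M+tI)^{1/2}$ and $c$ by $M_t(w^*+t\mathbf 1)$. The new instance has $w_\infty=w^*+t\mathbf 1>0$. Its solutions at the finitely many values $p=\alpha_j/f_j$ tend to the previous solutions as $t\to0$. A small $t$ proves (a).

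(b) Replace the residual $Fu$ by $\epsilon^{-1}+\epsilon Fu$, so that
$$
\|c-Mw\|^2-\epsilon^{-2}=\epsilon^{-2}E(x,u)+2Fu+\epsilon^2(Fu)^2 . \tag{3.3}
$$
Lemma A.1 gives $|Fu|\le C(1+\sqrt E)$ for $u\ge0$, with $C$ independent of $\epsilon$. An upper bound on (3.3) therefore still forces $E=O(\epsilon^2)$ and keeps $(x,u)$ bounded. The argument of (a), applied to the second function in (3.2), shows that $x\to x_j$ at $p=\alpha_j$.

The point $w_\infty$ minimizes (3.3), which vanishes at $(x_*,\epsilon u_*)$. Its coordinates $(x,u)$ are therefore bounded, and their limit points satisfy $(x,Fu)\in\Pi_*$ and $Fu\le0$. The only such point of $\Pi_*$ is $(x_*,0)$. Hence $R\to\|x_*\|$.

(c) Choose $f_\circ$ so large that (3.1) also holds at $(0,f_\circ)$. Redefine $U$, $X$ and $F$ to describe the convex hull of $\Pi$ and this point, and let $u_\circ\in U$ be a preimage of the point. Put
$$
\Omega=\{(Xu,\epsilon u):u\in U,\ 0\le Xu\le\bar x\}.
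$$
Its diameter is at most $\|\bar x\|+O(\epsilon)$. Take the base point $(0,\epsilon u_\circ)\in\Omega$ and the vector $g=(0,F^{\mathsf T}/\epsilon)$. Then $\pi_\alpha$ minimizes
$$
\tfrac12\|Xu\|^2+\tfrac{\epsilon^2}2\|u-u_\circ\|^2+\alpha Fu .
$$
By compactness, the first two components of $\pi_{\alpha_j}$ tend to $x_j$ as $\epsilon\to0$. Finally, identify the affine hull of $\Omega$ isometrically with a Euclidean space, and replace $g$ by its component parallel to that hull. The arc is unchanged, and $\Omega$ is now given by $k+6$ inequalities. ∎

## 4. Construction of Chains by Doubling

We now double the number of points in a chain at a cost of eight variables. Theorem A.2, applied to two copies of a polytope, would double the size. We instead confine each copy only to a tetrahedron, and require one weighted average of the two points to lie in the original polytope. The weight $K$ is large enough to preserve the inequalities of the first copy. A much larger gap $G$ between the two scales of $f$ preserves those of the second.

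For $j\ge0$, put $r_j=4j$. Put $s_j=4j$ for even $j$ and $s_j=4j+2$ for odd $j$.

**Lemma 4.1.** *Let $k\ge1$ and $\nu=2^k$. There are numbers $f_0>\dots>f_{\nu-1}>0$ and a polytope $P\subset\{(r,s,f):f>0\}$ of size at most $8k-6$ that contains the points $(r_j,s_j,f_j)$, $0\le j<\nu$, and on which the affine functions*
$$
\ell_i^r=r-r_i+\frac f{f_i}-1,\qquad\ell_i^s=s-s_i+\frac f{f_i}-1,\qquad0\le i<\nu, \tag{4.1}
$$
*are nonnegative.*

*Proof.* For $k=1$, take the segment joining $(0,0,7)$ and $(4,6,1)$, which has size at most $2$.

Suppose that $P$ has been constructed for $k$. Choose a tetrahedron
$$
\Sigma=\{r\ge0,\ s\ge0,\ f\ge f_{\nu-1},\ r+s+f\le C\}
$$
that contains all the points $(r_j,s_j,f_j)$. Choose $K\ge1$ so that every function in (4.1) is at most $K$ on $\Sigma$. Define
$$
G=(K^2+8\nu)\frac{f_0}{f_{\nu-1}},\qquad T_1(r,s,f)=(r,s,Gf),\qquad T_2(r,s,f)=(r+4\nu,s+4\nu,f).
$$
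Let $P'$ be the set of points $\omega T_1a+(1-\omega)T_2b$ such that
$$
0\le\omega\le1,\qquad a,b\in\Sigma,\qquad\frac{K\omega a+(1-\omega)b}{K\omega+1-\omega}\in P. \tag{4.2}
$$
Clearly $f>0$ on $P'$.

**Size.** Let $e_1,\dots,e_4$ be the vertices of $\Sigma$. Then $P'$ consists of the points $\sum_l(\lambda_lT_1e_l+\mu_lT_2e_l)$, where $\lambda,\mu\in\mathbb R^4$ are nonnegative and
$$
\sum_l(\lambda_l+\mu_l)=1,\qquad\sum_l(K\lambda_l+\mu_l)e_l\in\Big(\sum_l(K\lambda_l+\mu_l)\Big)P .
$$
By Lemma A.1, the last condition is a system of linear equations in $\lambda$, $\mu$ and the $8k-6$ nonnegative variables describing $P$. All variables are bounded, because the factor multiplying $P$ lies in $[1,K]$. Hence $P'$ is a polytope of size at most $8(k+1)-6$.

**Points.** Put $f_j'=Gf_j$ and $f_{\nu+j}'=f_j$ for $0\le j<\nu$. This sequence decreases because $Gf_{\nu-1}>f_0$. Since $\nu$ is even, taking $\omega=1$ and $\omega=0$ in (4.2) shows that $(r_j,s_j,f_j')\in P'$ for $0\le j<2\nu$.

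**Inequalities.** Fix $i<\nu$ and one of the superscripts $r$ and $s$, which we suppress. Let $\ell'$ denote the functions (4.1) formed with the numbers $f'_j$. By (4.2) and the induction hypothesis, $K\omega\ell_i(a)+(1-\omega)\ell_i(b)\ge0$. As $\ell_i\le K$ on $\Sigma$, it follows that
$$
\omega\ell_i(a)\ge-(1-\omega),\qquad(1-\omega)\ell_i(b)\ge-K^2\omega . \tag{4.3}
$$
Using $r_i,s_i\le4\nu-2$ and the definition of $\Sigma$, we also have
$$
\begin{aligned}
\ell_i'(T_1a)&=\ell_i(a), &\ell_i'(T_2b)&\ge4\nu-(4\nu-2)-1=1,\\
\ell_{\nu+i}'(T_2b)&=\ell_i(b),\qquad &\ell_{\nu+i}'(T_1a)&\ge Gf_{\nu-1}/f_0-8\nu=K^2 .
\end{aligned}
$$
The first line and the first inequality of (4.3) give $\ell_i'\ge0$ at $\omega T_1a+(1-\omega)T_2b$. The second line and the second inequality give $\ell'_{\nu+i}\ge0$ there. This completes the induction. ∎

**Corollary 4.2.** *For $k\ge1$ and $\nu=2^k$, there is a chain of size $8k-6$ with terminal point $x_*=(8\nu,0)$ and points*
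$$
x_j=(4\nu+4j,\ 0)\ \text{ for even }j,\qquad x_j=(4\nu+4j,\ \sqrt{8\nu}\,)\ \text{ for odd }j,\qquad0\le j<\nu .
$$

*Proof.* Let $\Pi$ be the image of $P$ under the map $(r,s,f)\mapsto(x,f)$, where $x=(4\nu+r,\ \sqrt{2\nu}\,(s-r))$. Put
$$
\rho_i=4\nu+4i,\qquad\kappa_i=2\nu(s_i-r_i),\qquad\alpha_i=\rho_i/f_i .
$$
Then $0\le\kappa_i\le4\nu\le\rho_i$, the numbers $\alpha_i$ increase, and
$$
\langle x_i,x-x_i\rangle+\alpha_i(f-f_i)=(\rho_i-\kappa_i)\ell_i^r+\kappa_i\ell_i^s .
$$
The right side is nonnegative on $P$. It is also nonnegative at $(4\nu,4\nu,0)$, where both functions (4.1) are at least $1$. That point is mapped to $(x_*,0)$, so (3.1) holds. ∎

## 5. Construction of Chains for Geometric Penalty Schedules

The doubling construction leaves very large gaps between consecutive numbers $\alpha_j$. To match Lemma 2.1 along a geometric schedule, these gaps must be removed. We first give an exact compact description of a polygon inscribed in an exponential curve, and then assemble a chain from such polygons.

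### 5.1. A Compact Description of the Exponential Polygon

We will use the following fact. Suppose that a matrix has entries $1+\sum_{l=1}^ra_l(i)b_l(j)$, and let $\mu_l=\max_{i,j}|a_l(i)b_l(j)|$. Then
$$
\sum_l\mu_l\le1\quad\Longrightarrow\quad\text{the matrix is nonnegative and }\operatorname{rk}_+\le2r+1. \tag{5.1}
$$
Indeed, after rescaling we may assume that $|a_l|,|b_l|\le\sqrt{\mu_l}$. Then
$$
\mu_l+a_lb_l=\tfrac12(\sqrt{\mu_l}+a_l)(\sqrt{\mu_l}+b_l)+\tfrac12(\sqrt{\mu_l}-a_l)(\sqrt{\mu_l}-b_l),
$$
and only the nonnegative constant $1-\sum_l\mu_l$ remains.

The next proof separates near and far dyadic blocks, a device familiar from the fast multipole method [8]. Here the near blocks are also identified periodically, so that each level costs only a constant.

**Theorem 5.1.** *For $q>1$ and $N\ge2$, the polygon $\operatorname{conv}\{(j,q^j):j=0,\dots,N\}$ has size at most $C\log_2N+C_q$, where $C$ is absolute and $C_q$ depends only on $q$.*

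*Proof.* The slack of vertex $j$ in the edge joining vertices $i$ and $i+1$ is $q^{(i+j)/2}H(j-i)$, where
$$
H(t)=q^{t/2}-q^{-t/2}\big(1+(q-1)t\big).
$$
By Bernoulli's inequality, $H\ge0$ on the integers. The polygon has just one further edge, and positive scalings of rows and columns preserve nonnegative rank. By Theorem A.3, it suffices to bound the nonnegative rank of $(H(j-i))_{0\le i,j\le N}$.

Let $L$ be a power of two. Call $(i,j)$ *$L$-near* if $\lfloor j/L\rfloor-\lfloor i/L\rfloor\equiv d\pmod8$ for an integer $d$ with $|d|\le2$. Using this $d$, define
$$
W_L(i,j)=\begin{cases}H\big(dL+(j\bmod L)-(i\bmod L)\big)&\text{if $(i,j)$ is $L$-near},\\ q^{7L/8}&\text{otherwise.}\end{cases}
$$
If $L>N$, then $W_L(i,j)=H(j-i)$. For any $L$, the matrix $W_L$ is nonnegative and has at most $8L$ distinct rows, so $\operatorname{rk}_+W_L\le8L$. By telescoping, it is enough to find a power of two $L_0=L_0(q)$ such that
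$$
W_{2L}-W_L\ge0\quad\text{and}\quad\operatorname{rk}_+(W_{2L}-W_L)\le11\cdot256\qquad\text{for }L\ge L_0 . \tag{5.2}
$$

Partition the matrix into $256$ submatrices according to the residues of $\lfloor i/L\rfloor$ and $\lfloor j/L\rfloor$ modulo $16$. These residues determine whether a pair is $L$-near and whether it is $2L$-near. Fix one submatrix, and put $i'=i\bmod L$ and $j'=j\bmod L$.

If its pairs are $2L$-near, then $W_{2L}=H(t)$ with $t=eL+j'-i'$. Here $e$ is a fixed integer with $|e|\le5$ and $e\equiv\lfloor j/L\rfloor-\lfloor i/L\rfloor\pmod{16}$. Such pairs are $L$-near exactly when $|e|\le2$. We consider four cases. In each, every power of $q^t$ is a positive rank one matrix, and the limits are uniform in $i$, $j$ and $N$ as $L\to\infty$.

**Case 1: The pairs are $2L$-near and $|e|\le2$.** Then $W_{2L}=W_L$.

**Case 2: The pairs are $2L$-near and $e\ge3$.** Then $t>2L$ and
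$$
q^{-t/2}(W_{2L}-W_L)=1-q^{-t}\big(1+(q-1)(eL+j')\big)+q^{-t}(q-1)i'-q^{7L/8-t/2}.
$$
The last three terms have rank at most one and tend to zero, so (5.1) applies for large $L$.

**Case 3: The pairs are $2L$-near and $e\le-3$.** Then $t<-2L$ and
$$
\frac{q^{t/2}(W_{2L}-W_L)}{(q-1)|e|L}=1+\frac{i'}{|e|L}-\frac{j'}{|e|L}+\frac{-1+q^t-q^{7L/8+t/2}}{(q-1)|e|L}.
$$
Besides the leading $1$, there are five terms of rank at most one. Two are at most $1/3$ in absolute value, and the other three tend to zero. Again (5.1) applies for large $L$.

**Case 4: The pairs are not $2L$-near.** Then $W_{2L}=q^{7L/4}$. If the pairs are not $L$-near either, the difference is a positive constant. Otherwise $W_L=H(t)$ with $t=dL+j'-i'$ and $|t|<3L$. As in Case 2, $H(t)$ splits into three terms of rank at most one, and each is $O(Lq^{3L/2})$. After division by $q^{7L/4}$, (5.1) applies for large $L$.

In every case the submatrix is nonnegative and has nonnegative rank at most $11$. This proves (5.2). ∎

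### 5.2. Chains with Equal Steps

**Lemma 5.2.** *Let $q>1$, $\gamma=2q/(q^2-1)$ and $\eta\in(0,1)$. For all sufficiently large $N$, there is a chain of size $O_{q,\eta}(\log N)$ with $\alpha_j=q^j$, $f_j=\gamma q^{-j}$, $x_*\ne0$ and*
$$
\|x_{j+1}-x_j\|\ge(1-\eta)\sqrt{\theta(q)/N}\,\|x_*\|,\qquad0\le j<N. \tag{5.3}
$$

*Proof.* Write $\theta=\theta(q)$. The convex function $\psi(t)=t+\gamma(q^{-t}-1)$ satisfies $\psi(0)=0$ and $\psi(1)=\psi(-1)=\theta$. Hence $\psi(t)\ge\theta$ for every nonzero integer $t$.

Put $\Gamma=\sqrt{(2+\eta)/\eta}$. Choose an integer $t_0\ge\gamma+2$ such that
$$
\gamma(q^t-1)\ge1+2\Gamma t\qquad\text{for all }t\ge t_0 . \tag{5.4}
$$
Let $\varrho$ be the piecewise affine interpolant of $\tau\mapsto\sqrt{2\tau+\eta}$ on a uniform mesh of $[0,1]$ with $J$ intervals. The interpolated function times its derivative equals $1$. We may therefore fix $J=J(q,\eta)$ so that $|\varrho\varrho'-1|\le\eta\theta/(2t_0)$ between mesh points. Define
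$$
\rho_j=\sqrt N\,\varrho(j/N),\qquad z_j=(-1)^j\sqrt{(1-\eta)\theta/2},\qquad\rho_*=\rho_N+\frac{\gamma+1}{\rho_0},
$$
$$
x_j=\tfrac1{\sqrt2}(\rho_j+z_j,\ \rho_j-z_j),\qquad x_*=\tfrac1{\sqrt2}(\rho_*,\rho_*),\qquad\Pi=\operatorname{conv}\{(x_j,f_j):0\le j\le N\}.
$$
For large $N$ we have $x_j\ge0$ and $\|x_*\|^2\le2(1+\eta)N$. Since $\|x_{j+1}-x_j\|^2\ge2(1-\eta)\theta$, inequality (5.3) follows.

**Size.** Group the indices $j$ by parity and by a mesh interval containing $j/N$. Within a group, write $j=j_{\max}-2l$. Then $x_j$ is affine in $l$, and $f_j$ is proportional to $q^{2l}$. The convex hull of each group is thus a point, a segment, or an affine image of a polygon from Theorem 5.1 with ratio $q^2$. There are at most $2J$ groups, so Theorem A.2 bounds the size of $\Pi$ by $O_{q,\eta}(\log N)$.

**Inequalities.** It suffices to verify (3.1) at the points $(x_j,f_j)$ with $j\ne i$ and at $(x_*,0)$. With $t=j-i$, its left side at $(x_j,f_j)$ is
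$$
S=\rho_i(\rho_j-\rho_i)+z_i(z_j-z_i)+\gamma(q^{-t}-1).
$$
The middle term is at least $-(1-\eta)\theta\ge-1$. The first term equals
$$
N\int_{i/N}^{j/N}\frac{\varrho(i/N)}{\varrho(\tau)}\,\varrho(\tau)\varrho'(\tau)\,d\tau .
$$
The quotient in this integral is at most $\Gamma$, and it is $1+O(1/N)$ when $|t|\le t_0$. For large $N$, it follows that
$$
|\rho_i(\rho_j-\rho_i)|\le2\Gamma|t|\ \text{ for all }t,\qquad|\rho_i(\rho_j-\rho_i)-t|\le\eta\theta\ \text{ for }|t|\le t_0 .
$$

- If $1\le|t|\le t_0$, then $S\ge\psi(t)-\eta\theta-(1-\eta)\theta\ge0$.
- If $t>t_0$, then $\rho_i(\rho_j-\rho_i)\ge\rho_i(\rho_{i+t_0}-\rho_i)\ge t_0-1\ge\gamma+1$, so $S\ge0$.
- If $t<-t_0$, then $S\ge-2\Gamma|t|-1+\gamma(q^{|t|}-1)\ge0$ by (5.4).

At $(x_*,0)$, the left side of (3.1) is $\rho_i(\rho_*-\rho_i)-z_i^2-\gamma\ge1-z_i^2\ge0$. ∎

## 6. Worst-Case Analysis of the Penalty Path

We can now combine the constructions with the estimates of Section 2.

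**Theorem 6.1 (Exponential Length).**

*(a) Every instance of (1.1) satisfies $\Lambda\le\sqrt n\,2^{(n-1)/2}R$. For every $n\ge8$, there is an instance with $\bar w=0$, a nonsingular matrix $M\in\mathbb R^{n\times n}$ and $w_\infty=M^{-1}c>0$ such that*
$$
\Lambda\ge2^{n/16-3}R .
$$

*(b) Every projection arc on a polytope $\Omega$ given by $m$ inequalities has length at most $2^{m/2}\operatorname{diam}\Omega$. For every $m\ge8$, there is such a polytope of positive diameter with an arc of length at least $2^{m/16-3}\operatorname{diam}\Omega$.*

*Proof.* The upper bounds are Theorem 2.2. For (a), take $k=\lfloor n/8\rfloor\ge(n-7)/8$ and $\nu=2^k$. The chain of Corollary 4.2 satisfies
$$
\frac1{\|x_*\|}\sum_{j=0}^{\nu-2}\|x_{j+1}-x_j\|\ge\frac{(\nu-1)\sqrt{8\nu}}{8\nu}\ge2^{(k-5)/2}>2^{n/16-3}.
$$
Since $8k-6\le n-4$, it is also a chain of size $n-4$. Lemma 3.2(a), with $\eta$ sufficiently small, gives the required instance.

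For (b), take $k=\lfloor m/8\rfloor$, so that the chain has size $m-6$. Here $\bar x=(8\nu-4,\sqrt{8\nu}\,)$ has norm at most $8\nu$. The same calculation and Lemma 3.2(c) complete the proof. ∎

The instance in (a) is the constraint step at $\bar w=0$ for $h(w)=Mw-c$. The linear independence constraint qualification assumed in [5] holds at its unique feasible point.

**Theorem 6.2 (Sharp Continuation Bounds).** *Let $\phi>1$. Put $\theta=\theta(\phi)$ for the class of all instances of (1.1), and $\theta=\theta(\sqrt\phi)$ for the class of feasible instances. The following statements hold for each class.*

*(a) Every instance satisfies*
$$
\sum_{j=0}^{N-1}\|w_{\phi^{j+1}}-w_{\phi^j}\|\le R\sqrt{\theta N}.
$$

*(b) For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, some instance with $R>0$ and $n=O_{\phi,\varepsilon}(\log N)$ satisfies*
$$
\|w_{\phi^{j+1}}-w_{\phi^j}\|\ge(1-\varepsilon)R\sqrt{\theta/N}\qquad\text{for all }0\le j<N. \tag{6.1}
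$$

*(c) For fixed $\phi$ and $\varepsilon$, any instance with $R>0$ that satisfies (6.1) has $n\ge(1-o(1))\log_2N$.*

*Proof.* Summing (2.2), or (2.3) for feasible instances, and using (2.1) gives $\sum_j\|w_{\phi^{j+1}}-w_{\phi^j}\|^2\le\theta R^2$. Part (a) follows from the Cauchy–Schwarz inequality.

For (b), use the chain of Lemma 5.2 with $\eta=\varepsilon/2$. For the class of all instances, take $q=\phi$ and apply Lemma 3.2(b) with a sufficiently small tolerance. For feasible instances, take $q=\sqrt\phi$ and apply Lemma 3.2(a) in the same way. The penalties are then $\alpha_j/f_j=\phi^j/\gamma$, and multiplying $M$ and $c$ by $\gamma^{-1/2}$ changes them to $\phi^j$.

Finally, (6.1) and Theorem 2.2 imply $n2^{n-1}\ge(1-\varepsilon)^2\theta N$, which proves (c). ∎

The construction of Section 4 also determines, up to a constant factor, how many pieces are needed to approximate the path. The lower bound below covers interpolants that are piecewise affine in $p$, in $1/p$, or in $\log p$.

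**Corollary 6.3.** *Let $0<\delta\le1/12$. Every penalty path is uniformly within $\delta R$ of a step function of $p$ with at most $\delta^{-2}+1$ pieces. Conversely, there is a feasible instance with $n\le16\log_2(1/\delta)$ that has the following property. If a function is uniformly within $\delta R$ of its path and has monotone components on each interval of a partition of $(0,\infty)$, then the partition has at least $\delta^{-2}/256$ intervals.*

*Proof.* We may assume that $R>0$. The level sets of the nondecreasing function $\lfloor\|d_p\|^2/(\delta R)^2\rfloor$ form at most $\delta^{-2}+1$ intervals. By (2.2), the path has diameter at most $\delta R$ on each of them.

For the converse, choose $\nu=2^k$ with $\delta^{-2}/128<\nu\le\delta^{-2}/64$. Apply Lemma 3.2(a) to the chain of Corollary 4.2, which gives $n=8k-2$. Since $\sqrt{8\nu}/\|x_*\|\ge\sqrt8\,\delta$, a small tolerance makes the second component of $w_p$ alternately rise and fall by more than $2\delta R$ along the $\nu$ penalties $\alpha_j/f_j$. No interval of the partition can contain three of these penalties. Hence there are at least $\nu/2$ intervals. ∎

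## 7. Conclusion

In this paper, we showed that the worst-case length of the penalty path in the constraint step of NPASA is $2^{\Theta(n)}$ times the length of the limiting Newton step. The asymptotic estimate in [5, Theorem 5.1] therefore cannot be supplemented by a bound on this ratio that is polynomial in the dimension and independent of the data. We obtained an exponential lower bound for gradient projection arcs as well, together with asymptotically exact constants for geometric penalty schedules. We have not determined the base of the exponential, which lies between $2^{1/16}$ and $2^{1/2}$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

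[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603; arXiv:2001.07999.

[5] J. Diffenderfer and W. W. Hager, *NPASA: An algorithm for nonlinear programming – Motivation and Global Convergence*, arXiv:2107.07479, 2021.

[6] S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom., 48 (2012), pp. 658–668.

[7] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

[8] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[9] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, in Integer Programming and Combinatorial Optimization, Springer, 2011, pp. 287–300.

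[10] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of the 29th International Conference on Machine Learning, 2012.

[11] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19 (1980), pp. 213–219.

[12] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, PhD thesis, Université Montpellier II, 1996.

[13] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

## Appendix A. Standard Results on Extended Formulations

This appendix records the facts about size that were used above. A point has size $0$, and affine maps do not increase size. A polytope of size at most $k$ also has size at most $k+1$, since a variable fixed at zero can be added.

**Lemma A.1.** *Let $P$ be the image of the nonempty bounded set $\{u\ge0:Bu=b\}$ under $u\mapsto Lu+l$. Then there is a constant $C$ such that $\|u\|\le C\|Bu\|$ for all $u\ge0$. Moreover, for every $\omega\ge0$,*
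$$
\omega P=\{Lu+\omega l:\ Bu=\omega b,\ u\ge0\}.
$$

*Proof.* By boundedness, $u=0$ is the only nonnegative solution of $Bu=0$. This gives the formula for $\omega=0$, and it gives the first claim by compactness of the unit sphere. For $\omega>0$, rescale $u$. ∎

**Theorem A.2 (Balas [2]).** *If $P_1,\dots,P_J$ have sizes at most $k_1,\dots,k_J$, then the convex hull of their union has size at most $\sum_j(k_j+1)$, and the map in its description can be taken to be linear.*

Indeed, the hull is the union of the sets $\sum_j\omega_jP_j$ over $\omega\ge0$ with $\sum_j\omega_j=1$, and Lemma A.1 describes each term.

**Theorem A.3 (Yannakakis [13]).** *Let $P=\{z:Az\le a\}$ be a polytope of positive dimension with vertices $v_j$. If its slack matrix, whose columns are $a-Av_j$, has nonnegative rank $k$, then $P$ has size at most $k$.*

To match our definition of size, factor the slack matrix as $TZ$, where $T,Z\ge0$ and $T$ has $k$ nonzero columns. Then $P=\{z:a-Az=Tu\text{ for some }u\ge0\}$. The admissible vectors $u$ form a bounded set, and $z$ is an affine function of $u$ because $A$ has full column rank.
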